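\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\info}{\imath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}

\title{A Midpoint Proof of the Entropy-Based\\ MMSE Derivative Bound for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discretization error of a diffusion sampler depends on how fast the minimum mean-square error (MMSE) decreases with the signal-to-noise ratio $\gamma$. For discrete targets with Shannon entropy $H$ and sub-exponential information content, the main theorem of Aghapour, Bayraktar and Zhang states that $|\mmse'(\gamma)|=O(H^2/\gamma^2)$ in every dimension. We give a one-page proof based on the parallelogram law and the Cauchy--Schwarz inequality. It uses no stochastic calculus, posterior covariance, tail integration or R\'enyi entropy. It needs only that the information content has finite variance $V$, and it gives $|\mmse'(\gamma)|\le 16(H^2+H+V)/\gamma^2$. We also show that the original statement needs a correction as $H\to0$ for some values of its parameters, and we recover it as printed for all the others.
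\end{abstract}

\section{Introduction}
A diffusion model generates data by reversing a Gaussian noising process in finitely many steps \cite{ho,song}. Within each step the denoiser is held fixed, and the cost of doing so is determined by how much the MMSE falls during that step. A dimension-free bound on the slope of the MMSE therefore gives a dimension-free sampling guarantee.

Aghapour, Bayraktar and Zhang \cite[Theorem~1]{abz} obtained such a bound in terms of the entropy of the target. Their proof has four stages. It\^o's formula and a Jacobian identity express the slope through the squared posterior covariance. A trace inequality replaces that covariance by a fourth moment. A tail estimate, truncated and integrated, bounds the fourth moment by a R\'enyi entropy. A concentration hypothesis then compares the R\'enyi and Shannon entropies.

In this work we instead study a single scalar, the probability that two posterior draws equal a given pair of points. Completing the square at the midpoint of the pair shows both how fast this probability can decrease and how large it can be. Summing over pairs gives the theorem.

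The paper makes two contributions:
\begin{itemize}
\item We give an elementary, self-contained proof of the derivative bound, with an explicit constant and weaker hypotheses (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}.
\item We determine exactly when the lower-order terms can be absorbed into $H^2$ uniformly over targets, as the statement in \cite{abz} requires (Proposition~\ref{prop:small}). Whenever they can, Theorem~\ref{thm:main} yields that statement. Otherwise a two-point target refutes it.
\end{itemize}

\section{Related Work}
The closest work is \cite{abz}. All comparisons below refer to its arXiv version of January 2026; we have not examined the journal version \cite{abzj}. We keep two of its ideas: introducing a second posterior draw, and bounding the law of the pair by a Gaussian Bhattacharyya coefficient, a classical device in detection theory \cite{kailath}. Writing the MMSE in terms of two posterior draws is standard, and so is data processing for the $\chi^2$-divergence \cite{as}. The step that we have not seen elsewhere is to apply data processing at the midpoint of the two draws, in place of a formula for $\mmse'$.

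Formulas for $\mmse'$ in terms of the posterior covariance appear in \cite{pp,gwsv}. For arbitrary targets on $\R^d$, \cite{dytso} deduced $\gamma^2|\mmse'(\gamma)|=O(d^2)$, and \cite{gj} found the optimal order $d^{3/2}$. An exponential moment of the denoising error is bounded through an intrinsic dimension in \cite[Proposition~E.8]{ccdr}.

For the sampling error itself, rates better than $H^2/K$ in $K$ steps are known. Using the I--MMSE relation \cite{gsv}, the works \cite{rp,ab,wainwright} obtain bounds that are linear in an entropy or a mutual information. These bounds control the height of the MMSE curve or an integral of its slope. The theorem considered here concerns the slope at each individual $\gamma$, which such estimates do not control.

\section{Problem Setup}
Let $p$ be a probability mass function with countable support $\mathcal C\subset\R^d$, and let $Z\sim p$. Logarithms are natural, and $\varphi_t$ is the density of $\mathcal N(0,tI_d)$.

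\paragraph{Forward process.}
Let $X_t=Z+W_t$, where $W$ is a Brownian motion independent of $Z$. The density of $X_t$ and the posterior mean of $Z$ given $X_t=x$ are
\[
p_t(x)=\sum_{z}p(z)\varphi_t(x-z),\qquad
m_t(x)=\frac{1}{p_t(x)}\sum_z z\,p(z)\varphi_t(x-z).
\]
Throughout, $\gamma=1/t$ is the signal-to-noise ratio (SNR), and
\[
\mmse(\gamma):=\E\|Z-m_t(X_t)\|^2 .
\]
This function is at most $\E\|Z-X_t\|^2=d/\gamma$. It is nonincreasing, because adding independent noise cannot improve the best estimate.

\paragraph{Exact and approximate reverse processes.}
The following notation is needed only for Proposition~\ref{prop:kl}. Fix $0<\delta<T$ and put $\Lambda:=T/\delta$. For $0\le k\le K$, let $\gamma_k:=\Lambda^{k/K}/T$, $t_k:=1/\gamma_k$ and $s_k:=T-t_k$. Given a learned denoiser $\hat m$, the sampler of \cite{abz} starts from the law of $X_T$ and solves
\[
d\tilde Y_s=\frac{\hat m_{t_{k-1}}(\tilde Y_{s_{k-1}})-\tilde Y_s}{T-s}\,ds+dB_s,
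\qquad s\in(s_{k-1},s_k],
\]
where $B$ is a Brownian motion. Write $\tilde{\mathbb P}$ for its law on $[0,T-\delta]$, and $\mathbb P$ for the law of the exact reversal $Y_s=X_{T-s}$. The noise-prediction error at step $k$ is
\[
\epsilon_k:=\gamma_{k-1}\,\E\|m_{t_{k-1}}(X_{t_{k-1}})-\hat m_{t_{k-1}}(X_{t_{k-1}})\|^2 .
\]

\section{Main Results}
We begin with the derivative bound, then compare it with the statement printed in \cite{abz}, and finally record its consequence for sampling.

\begin{definition}
The information content, Shannon entropy and varentropy of $p$ are
\[
\info(z):=-\log p(z),\qquad H:=\E[\info(Z)],\qquad V:=\operatorname{Var}(\info(Z)).
\]
\end{definition}

\begin{assumption}\label{ass}
The second moment $\E[\info(Z)^2]=H^2+V$ is finite.
\end{assumption}

\begin{remark}\label{rem:se}
The hypotheses of \cite{abz} are that $\E\|Z\|^2$ and $H$ are finite and that, for some $\nu^2>0$ and $b\in(0,2]$,
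\begin{equation}\tag{SE}\label{eq:se}
\E\, e^{\lambda(\info(Z)-H)}\le e^{\nu^2\lambda^2}\qquad\text{for all }|\lambda|\le 1/b .
\end{equation}
They imply Assumption~\ref{ass} with $V\le2\nu^2$. Indeed, averaging \eqref{eq:se} at $\pm\lambda$ and using $\cosh y\ge 1+y^2/2$ gives $1+\lambda^2V/2\le e^{\nu^2\lambda^2}$. Now let $\lambda\to0$.
\end{remark}

\paragraph{The derivative bound.}
The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, $\mmse$ is differentiable, and for every $\gamma>0$,
\begin{equation}\label{eq:main}
|\mmse'(\gamma)|\le\frac{16\,(H^2+H+V)}{\gamma^2}.
\end{equation}
In particular, if \eqref{eq:se} holds and $H\ge\eta>0$, then for every $\gamma>0$,
\begin{equation}\label{eq:printed}
|\mmse'(\gamma)|\le\frac{C^2H^2}{\gamma^2}
\end{equation}
with $C^2=16(1+1/\eta+2\nu^2/\eta^2)$. For $H\ge1$ one may take $C^2=32(1+\nu^2)$.
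\end{theorem}

\paragraph{Targets of small entropy.}
Theorem~1 of \cite{abz} asserts \eqref{eq:printed} with $C=C(\nu,b)$ and no lower bound on $H$. With the R\'enyi entropy $H_{1/2}:=2\log\sum_z\sqrt{p(z)}$, the calculation there establishes
\begin{equation}\label{eq:theirs}
\gamma^2|\mmse'(\gamma)|\le 96H_{1/2}^2+64(H_{1/2}+1),\qquad H_{1/2}\le H+\nu^2/2 .
\end{equation}
The lower-order terms are then absorbed into $H^2$, a step that is not uniform as $H\to0$. The next proposition says exactly when the printed conclusion survives.

\begin{proposition}\label{prop:small}
Fix $\nu^2>0$ and $b\in(0,2]$.
\begin{enumerate}
\item[(i)] Suppose that $b<1$, or that $b=1$ and $\nu^2<\log2$. Then \eqref{eq:printed} holds with one constant $C(\nu,b)$ for all targets satisfying \eqref{eq:se}.
\item[(ii)] In every other case no such constant exists, even for targets supported on $\{0,1\}\subset\R$.
\end{enumerate}
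\end{proposition}

Part (i) is a consequence of Theorem~\ref{thm:main}. Part (ii) shows that, for the remaining parameters, no proof can avoid either a lower-order term or a restriction such as $H\ge\eta$.

\begin{remark}
Theorem~\ref{thm:main} also contains the R\'enyi bound in \eqref{eq:theirs}. The function $(2+2\log y)^2$ is concave on $[1,\infty)$, and $\E\, e^{\info(Z)/2}=e^{H_{1/2}/2}$. Jensen's inequality gives $\E(2+\info(Z))^2\le(2+H_{1/2})^2$. Hence, whenever $H_{1/2}<\infty$, Assumption~\ref{ass} holds and
\[
\gamma^2|\mmse'(\gamma)|\le 16H_{1/2}^2+64H_{1/2}.
\]
\end{remark}

\paragraph{From the derivative bound to the sampling error.}
The $O(H^2/K)$ guarantee of \cite{abz} follows, with an explicit coefficient in place of $C^2H^2$.

\begin{proposition}\label{prop:kl}
Suppose that Assumption~\ref{ass} holds, $\E\|Z\|^2<\infty$ and $K\ge\log\Lambda$. Then
\[
\KL(\mathbb P\|\tilde{\mathbb P})\le
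\frac{16\,(H^2+H+V)\log^2\Lambda}{K}+\frac{\log\Lambda}{K}\sum_{k=1}^K\epsilon_k .
\]
The same bound holds for the divergence between the laws of $Y_{T-\delta}$ and $\tilde Y_{T-\delta}$.
\end{proposition}

\section{Future work}
We do not know whether the order $H^2$ in \eqref{eq:main} is optimal for large $H$. The proof bounds the probability that each pair of points can lose and ignores the probability that other pairs gain. Since the optimal order in terms of the dimension is $d^{3/2}$ \cite{gj}, it is natural to ask whether $H^{3/2}$ suffices under \eqref{eq:se} when $H\ge1$.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Draw twice, independently, from the posterior of $Z$ given $X_t$. The pair has law
\[
P_\gamma(z,z'):=p(z)p(z')\int\frac{\varphi_t(x-z)\varphi_t(x-z')}{p_t(x)}\,dx ,
\]
and both of its marginals are $p$. Write $R:=\|z-z'\|$. A variance is half the mean squared distance between two independent copies, so
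\begin{equation}\label{eq:pair}
\mmse(\gamma)=\frac12\sum_{z\ne z'}R^2\,P_\gamma(z,z').
\end{equation}

\begin{lemma}\label{lem}
For all $z,z'\in\mathcal C$ and $\gamma,h>0$,
\[
\textup{(a)}\ \ P_{\gamma+h}(z,z')\ge e^{-hR^2/4}P_\gamma(z,z'),
\qquad
\textup{(b)}\ \ P_\gamma(z,z')\le\sqrt{p(z)p(z')}\;e^{-\gamma R^2/8}.
\]
\end{lemma}

\begin{proof}
Let $g_t(x):=\varphi_t\big(x-\frac{z+z'}2\big)$. The parallelogram law gives $\varphi_t(x-z)\varphi_t(x-z')=e^{-\gamma R^2/4}g_t(x)^2$, so
\begin{equation}\label{eq:mid}
P_\gamma(z,z')=p(z)p(z')\,e^{-\gamma R^2/4}\int\frac{g_t^2}{p_t}.
\end{equation}
Since $g_{t+s}=g_t*\varphi_s$ and $p_{t+s}=p_t*\varphi_s$, Cauchy--Schwarz gives $g_{t+s}^2/p_{t+s}\le(g_t^2/p_t)*\varphi_s$. Hence the integral in \eqref{eq:mid} is nonincreasing in $t=1/\gamma$, which is (a).

The sum defining $p_t$ dominates each of its terms, and so it dominates the geometric mean of the terms at $z$ and $z'$. That is, $p_t\ge\sqrt{p(z)p(z')}\,e^{-\gamma R^2/8}g_t$. Inserting this in \eqref{eq:mid} and using $\int g_t=1$ gives (b).
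\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each pair $(z,z')$, put $u:=\gamma R^2/8$ and $a:=(\info(z)+\info(z'))/2$. By \eqref{eq:pair}, part (a) and $1-e^{-y}\le y$,
\begin{equation}\label{eq:slope}
0\le\frac{\mmse(\gamma)-\mmse(\gamma+h)}{h}
\le\frac18\sum_{z\ne z'}R^4P_\gamma(z,z')
=\frac{8}{\gamma^2}\sum_{z\ne z'}u^2P_\gamma(z,z').
\end{equation}
Since $0\le u\le a+(u-a)_+$ and $(y_+)^2\le e^y$ for all real $y$,
\[
u^2\le 2a^2+2e^{u-a}\le\info(z)^2+\info(z')^2+2e^{u-a}.
\]
Part (b) says that $e^{u-a}P_\gamma(z,z')\le p(z)p(z')$. Using the marginals of $P_\gamma$ and then $1-p(z)\le\info(z)$, we get
\begin{equation}\label{eq:sum}
\sum_{z\ne z'}u^2P_\gamma(z,z')\le2\,\E[\info(Z)^2]+2\sum_zp(z)\big(1-p(z)\big)\le2(H^2+V+H).
\end{equation}
Substituting in \eqref{eq:slope} and letting $h\downarrow0$ gives \eqref{eq:main}. Then \eqref{eq:printed} follows from $V\le2\nu^2$ (Remark~\ref{rem:se}).

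It remains to check that the derivative exists. With $w_z:=p(z)e^{-\gamma\|x-z\|^2/2}$ and $m:=m_t(x)$,
\[
\mmse(\gamma)=\Big(\frac{\gamma}{2\pi}\Big)^{d/2}\int F(\gamma,x)\,dx,
\qquad F(\gamma,x):=\sum_zw_z\|z-m\|^2 .
\]
For fixed $x$, each series $\sum_zw_z\|x-z\|^j$ converges locally uniformly in $\gamma>0$, so we may differentiate termwise. The term containing $\partial_\gamma m$ vanishes because $\sum_zw_z(z-m)=0$. Therefore
\[
|\partial_\gamma F|=\frac12\sum_zw_z\|x-z\|^2\|z-m\|^2\le2\sum_zw_z\|x-z\|^4,
\]
by $\|z-m\|^2\le2\|x-z\|^2+2\|x-m\|^2$ and Jensen's inequality for the normalized weights. The right side is integrable in $x$ and nonincreasing in $\gamma$, so dominated convergence allows differentiation under the integral.
\end{proof}

\section{Proof of Proposition~\ref{prop:small}}
\begin{proof}
(i) For a point mass, both sides of \eqref{eq:printed} vanish. For any other target, Theorem~\ref{thm:main} reduces the claim to a positive lower bound on $H$ depending only on $(\nu,b)$. At $\lambda=1/b$, condition \eqref{eq:se} reads
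\[
\sum_zp(z)^{1-\lambda}\le e^{\lambda H+\nu^2\lambda^2}.
\]
If $b=1$, the left side is at least $2$, so $H\ge\log2-\nu^2>0$. If $b<1$, then either $H\ge1$, or every atom has mass at least $q:=\exp\big(-(\lambda+\nu^2\lambda^2)/(\lambda-1)\big)$. In the latter case $H\ge q\log2$, because some atom has mass at most $1/2$.

(ii) Let $p(1)=\varepsilon$ and $p(0)=1-\varepsilon$, and let $\varepsilon\downarrow0$, so that $H=O(\varepsilon\log(1/\varepsilon))$. The integral in \eqref{eq:mid} is at least $1$ by Cauchy--Schwarz, and $\mmse(\gamma)\le1/\gamma\to0$ as $\gamma\to\infty$. If \eqref{eq:printed} held with a fixed $C$, then \eqref{eq:pair} would give
\[
e^{-1/4}\varepsilon(1-\varepsilon)\le\mmse(1)=\int_1^\infty|\mmse'(\gamma)|\,d\gamma\le C^2H^2=O\big(\varepsilon^2\log^2(1/\varepsilon)\big),
\]
which is false for small $\varepsilon$.

We now check that these targets satisfy \eqref{eq:se} for small $\varepsilon$. Put $D:=\info(Z)-H$ and $\psi(\lambda):=\log\E\, e^{\lambda D}$. We have $D=o(1)$ on $\{Z=0\}$ and $0\le D\le\log(1/\varepsilon)$ on $\{Z=1\}$. Fix $\theta\in(0,1)$. Since $\E D=0$ and $e^y\le1+y+\frac12y^2e^{y_+}$, uniformly for $\lambda\in[-1,\theta]$,
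\begin{equation}\label{eq:psi}
\psi(\lambda)\le\frac{\lambda^2}{2}\,\E\big[D^2e^{(\lambda D)_+}\big]
\le\frac{\lambda^2}{2}\Big(o(1)+\varepsilon^{1-\theta}\log^2(1/\varepsilon)\Big)=o(1)\,\lambda^2 .
\end{equation}
If $b>1$, the choice $\theta=1/b$ proves \eqref{eq:se}. If $b=1$ and $\nu^2\ge\log2$, take $\theta=2/3$, which leaves only $\lambda\in[2/3,1]$. The inequality $\psi(\lambda)\le(2\lambda-1)\log2$ holds at $\lambda=2/3$ by \eqref{eq:psi}, and at $\lambda=1$ because $\psi(1)=\log2-H$. By convexity it holds in between. Finally, $(2\lambda-1)\log2\le\nu^2\lambda^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:kl}}
The passage from the KL divergence to the MMSE is known \cite{rp,abz}. For completeness we derive it by the information-theoretic method of Reeves and Pfister \cite{rp}. We use the I--MMSE relation \cite[Theorem~2]{gsv}: if $\E\|Z\|^2<\infty$, then $\frac{d}{d\gamma}I(Z;X_{1/\gamma})=\frac12\mmse(\gamma)$.

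\begin{proof}
Apply the invertible change of variables $\xi_\gamma:=\gamma Y_{T-1/\gamma}$, and define $\tilde\xi$ from $\tilde Y$ in the same way. By time inversion, $\xi_\gamma=\gamma Z+\gamma W_{1/\gamma}$ is a Brownian motion with drift $Z$. By the product rule, $\tilde\xi$ is, on $[\gamma_{k-1},\gamma_k]$, a Brownian motion whose drift is the frozen value of $\hat m_{t_{k-1}}$. Given their grid values, both processes consist of independent Brownian bridges. So $\KL(\mathbb P\|\tilde{\mathbb P})$ equals the divergence between the laws of the grid values, which we expand by the chain rule.

Let $h_k:=\gamma_k-\gamma_{k-1}$. Given $Z$ and the past, the $k$th increment of $\xi$ has law $\mathcal N(h_kZ,h_kI_d)$. For the same past, the sampler uses $\mathcal N(h_k\hat M,h_kI_d)$, where $\hat M:=\hat m_{t_{k-1}}(X_{t_{k-1}})$. Apply the identity
\[
\KL(P_N\|Q)=\E\,\KL(P_{N\mid Z}\|Q)-I(Z;N)
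\]
to this increment $N$, conditionally on the past. By the Markov property of $X$, the conditional mutual information is $I(Z;X_{t_k})-I(Z;X_{t_{k-1}})$. The $k$th term of the chain rule is therefore
\[
\frac{h_k}{2}\,\E\|Z-\hat M\|^2-\frac12\int_{\gamma_{k-1}}^{\gamma_k}\mmse(\gamma)\,d\gamma
=\frac12\int_{\gamma_{k-1}}^{\gamma_k}\big(\mmse(\gamma_{k-1})-\mmse(\gamma)\big)\,d\gamma+\frac{h_k\epsilon_k}{2\gamma_{k-1}},
\]
where we used the orthogonality relation $\E\|Z-\hat M\|^2=\mmse(\gamma_{k-1})+\epsilon_k/\gamma_{k-1}$.

Put $\rho:=h_k/\gamma_{k-1}=\Lambda^{1/K}-1$. By Theorem~\ref{thm:main}, this term is at most $4(H^2+H+V)\rho^2+\rho\epsilon_k/2$. Since $K\ge\log\Lambda$, we have $\rho\le2(\log\Lambda)/K$, and summing over $k$ proves the bound. Data processing gives the statement about the terminal laws.
\end{proof}

\end{document}
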